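\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TPR}{\mathrm{TPR}}
\newcommand{\FPR}{\mathrm{FPR}}
\newcommand{\Imp}{\mathrm{Imp}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{A Short Proof that Refinement Improves Fair Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A lender who must respect a fairness constraint may ask whether better
predictions can ever make its task harder.
Garg, Kim, and Reingold proved that they cannot, if ``better'' means a
\emph{refinement} of a calibrated predictor on each group: the optimal
utility, disparity, and impact of threshold policies weakly improve, under
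parity of selection rates, true positive rates, or false positive rates.
We give a short, self-contained proof of this theorem in full.
The profit of a policy, as a function of the break-even score, is a line.
The old policy can be matched by a threshold policy on the refined scores whose
line cannot cross the old line, so it suffices to compare the two at one point.
At the new threshold, the comparison is immediate.
One construction and one inequality thus cover every fairness notion and
objective in the theorem.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Many decisions about people are made in two stages.
A predictor gives each individual a score, and a policy accepts those whose
scores clear a threshold.
Fairness requirements usually apply to the second stage, but what they cost
depends on the first.
Garg, Kim, and Reingold \cite{GKR} made this dependence precise.
They consider a lender who balances its own utility, its impact on a protected
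group, and the disparity between groups.
Their main theorem \cite[Section~4.2]{GKR} states that if a calibrated
predictor is refined on each group, then each of four natural programs for
striking this balance has an optimal value at least as good as before.

The original proof has several layers.
A lemma compares the two predictors at every fixed selection rate.
Each of the three fairness notions then receives its own construction, in which
the selection rate is kept, lowered, or raised, followed by its own utility
calculation and an analogous one for impact.
A further lemma, whose proof is sketched, relates arbitrary policies to
threshold policies.
We show that one short argument does all of this work.

\paragraph{Our contributions.}
The theorem belongs to \cite{GKR}; our contribution is its proof.
\begin{itemize}
\item In Section~\ref{sec:value}, we prove the theorem for all four programs
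and all three fairness notions, both over threshold policies and over arbitrary
policies.  The proof starts from the definitions and invokes no outside result.
In particular, it does not assume that threshold policies are optimal.
\item In Section~\ref{sec:discussion}, we recover both supporting lemmas of
\cite{GKR} as special cases.  We also show by example that the threshold
requirement is a substantive part of the theorem: with accuracy as the parity
statistic, the statement for threshold policies is false.
\end{itemize}

\subsection{Why lines?}

Suppose that accepting an individual with score $v$ earns $v-\tau$.
Fix a policy and a group, and plot the expected earnings against
$\tau\in[0,1]$.  The plot is a line.
Its slope gives the selection rate, and its two endpoints give the true and
false positive rates.  Utility and impact are its heights at two particular
values of $\tau$.

If two policies agree in one of the three rates, then their lines are parallel
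or share an endpoint.  Such lines do not cross, so comparing them at one point,
other than a shared endpoint, compares them everywhere.
We are free to pick the point, and we pick the threshold of the new policy.
For that value of $\tau$, the new policy accepts everyone who is profitable
according to the refined score and rejects everyone who is unprofitable.
The old policy cannot do better.

\paragraph{Organization.}
Section~\ref{sec:prelim} gives the definitions.
Section~\ref{sec:value} states and proves the theorem, and
Section~\ref{sec:discussion} discusses consequences and limits of the argument.

\subsection{Related Works}

The closest work is \cite{GKR}, from which we take the model and the plan of
matching the parity statistic in each group.
Refinements go back to DeGroot and Fienberg \cite{DF} and to Blackwell's
comparison of experiments \cite{Bla}.

Blackwell's idea of simulating old decisions from new information offers a
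second route to the theorem; van Rooyen \cite{vR} develops this idea for
general constraints, including fairness constraints.
Simulation settles the version with arbitrary policies very quickly, a
possibility already noted in \cite{GKR}.
However, the simulating policy is generally not a threshold policy, so the full
theorem needs a second step that converts it into one while protecting both
utility and impact.
Optimality results for threshold or rank-preserving policies appear in
\cite{CPFGH}, in \cite[Section~5]{LDRSH}, in \cite{HLRY} by repeated local
corrections, and in \cite{ZJCD} by the generalized Neyman--Pearson lemma.
A third route uses the fact that, for calibrated forecasts, convex order is
equivalent to dominance of ROC curves \cite[Theorem~3]{DGJV}.
This can replace the fixed-rate lemma of \cite{GKR}, but it needs its own
proof, and one must still choose a point on the curve for each fairness notion.
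Our proof builds no intermediate policy and compares no curves.

Its ingredients are classical.
The lines are, up to a change of coordinates, the cost lines of Drummond and
Holte \cite{DH}, and comparing forecasts across all break-even scores is the
method of \cite{Sch,EGJK}.
Our one inequality is the pointwise comparison behind the Neyman--Pearson lemma
\cite{NP}.
Treating parity statistics as weighted selection rates follows \cite{LDRSH}.
What we add is the use of non-crossing lines to reduce the whole theorem to
that one inequality.  We know of no earlier proof of the theorem along these
lines.

\section{Preliminaries}
\label{sec:prelim}

\paragraph{Basic notation.}
An individual $x$ from a finite set $\X$ and an outcome $y\in\{0,1\}$ are drawn
from a joint distribution.
The groups $A,B\subseteq\X$ are disjoint and have positive probability.
For $S\in\{A,B\}$, we write $\E_S$ for expectation conditioned on $x\in S$, and
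$r_S=\E_S[y]$ for the base rate.

\paragraph{Predictors.}
A \emph{predictor} is a map $z:\X\to[0,1]$.
Inside expectations and probabilities we abbreviate $z(x)$ to $z$.

\begin{definition}[Calibration and refinement]
A predictor $z$ is \emph{calibrated} on $S$ if $\E_S[y\mid z]=z$.
For $z,z'$ calibrated on $S$, we say that $z'$ \emph{refines} $z$ on $S$ if
$\E_S[z'\mid z]=z$.
\end{definition}
As in \cite{GKR}, we do not require $z$ to be a function of $z'$.

\paragraph{Policies.}
A \emph{policy} $f$ is a pair of maps $f_A,f_B:[0,1]\to[0,1]$.
It accepts a member of $S$ with score $v$ with probability $f_S(v)$.
It is a \emph{threshold policy} if for each $S$ there is some
$\theta\in[0,1]$ such that $f_S(v)=1$ for $v>\theta$ and $f_S(v)=0$ for
$v<\theta$.  The tie-breaking probability $f_S(\theta)$ is unrestricted.

\paragraph{Parity statistics.}
Each statistic $h\in\{\beta,\TPR,\FPR\}$ is the acceptance rate within a
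\emph{reference event} $R$; that is, $h^z_S(f)=\E[f_S(z)\mid R]$.
We assume $\Pr[R]>0$ for the statistic in use, since it is otherwise undefined.
\begin{center}
\begin{tabular}{lll}
statistic $h$ & reference event $R$ & weight $w(v)$\\
\hline
selection rate $\beta$ & $x\in S$ & $1$\\
true positive rate $\TPR$ & $x\in S$ and $y=1$ & $v$\\
false positive rate $\FPR$ & $x\in S$ and $y=0$ & $1-v$
\end{tabular}
\end{center}
The last column restates calibration: if $z$ is calibrated on $S$ and the score
$v$ has positive probability there, then
\begin{equation}
\label{eq:weight}
\Pr[R\mid x\in S,\ z=v]=w(v).
\end{equation}
In particular, $\TPR^z_S(f)=\E_S[f_S(z)\,z]/r_S$ and
$\FPR^z_S(f)=\E_S[f_S(z)(1-z)]/(1-r_S)$, which are the formulas used in
\cite{GKR}.

\section{The value of refinement in fair selection}
\label{sec:value}

\subsection{Fair selection setup}

Let $z$ be calibrated on both groups.
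The \emph{value line} of a policy $f$ on $S$ is the affine function
\begin{equation*}
\tau\ \longmapsto\ V^z_S(f;\tau)=\E_S\left[f_S(z)\,(z-\tau)\right].
\end{equation*}
Its slope and endpoints are the three statistics, up to factors that depend on
neither $z$ nor $f$:
\begin{equation}
\label{eq:line}
\text{slope}=-\beta^z_S(f),\qquad
V^z_S(f;0)=r_S\,\TPR^z_S(f),\qquad
V^z_S(f;1)=-(1-r_S)\,\FPR^z_S(f).
\end{equation}
Given break-even scores $\tau_u,\tau_\ell\in[0,1]$, the \emph{utility},
\emph{impact}, and \emph{disparity} of \cite{GKR} are
\begin{gather*}
U^z(f)=\sum_{S\in\{A,B\}}\Pr[x\in S]\cdot V^z_S(f;\tau_u),\qquad
\Imp^z_B(f)=V^z_B(f;\tau_\ell),\\
D^z(f)=\left|h^z_A(f)-h^z_B(f)\right|.
\end{gather*}
For fixed bounds $t_i,t_u,\varepsilon$ and weights
$\lambda_U,\lambda_I,\lambda_\beta\ge0$, the lender solves one of the following
programs.
\begin{center}
\renewcommand{\arraystretch}{1.3}
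\begin{tabular}{lll}
\textbf{Optimization 1} & $\max_f\ U^z(f)$
  & s.t.\ $\Imp^z_B(f)\ge t_i$ and $D^z(f)\le\varepsilon$\\
\textbf{Optimization 2} & $\min_f\ D^z(f)$
  & s.t.\ $\Imp^z_B(f)\ge t_i$ and $U^z(f)\ge t_u$\\
\textbf{Optimization 3} & $\max_f\ \Imp^z_B(f)$
  & s.t.\ $U^z(f)\ge t_u$ and $D^z(f)\le\varepsilon$\\
\textbf{Optimization 4} & \multicolumn{2}{l}{$\max_f\ \lambda_U\,U^z(f)
  +\lambda_I\,\Imp^z_B(f)-\lambda_\beta\,D^z(f)$}
\end{tabular}
\end{center}
We write $\OPT(z)$ for the optimal value.
An infeasible maximization has value $-\infty$, and an infeasible minimization
has value $+\infty$.

\subsection{Comparing policies at a single point}

\begin{theorem}[Garg, Kim, and Reingold \cite{GKR}]
\label{thm:main}
Suppose $z$ and $z'$ are calibrated on $A$ and on $B$, and $z'$ refines $z$ on
each.  For every $h\in\{\beta,\TPR,\FPR\}$ and every choice of the parameters,
$\OPT(z')\ge\OPT(z)$ in Optimizations 1, 3, and 4, and $\OPT(z')\le\OPT(z)$ in
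Optimization 2.
This holds whether the programs range over threshold policies or over all
policies.
\end{theorem}

As in \cite{GKR}, we prove more: every single policy has a replacement that is
no worse in utility, impact, and disparity at once.
The replacement does not depend on $\tau_u$ or $\tau_\ell$.

\begin{lemma}
\label{lem:main}
Let $z,z',h$ be as in Theorem~\ref{thm:main}.
For every policy $f$ there is a threshold policy $f'$ such that, for both
$S\in\{A,B\}$,
\begin{equation*}
h^{z'}_S(f')=h^z_S(f)
\qquad\text{and}\qquad
V^{z'}_S(f';\tau)\ge V^z_S(f;\tau)\quad\text{for all }\tau\in[0,1].
\end{equation*}
\end{lemma}

\paragraph{Proofs.}
We prove the lemma and then read off the theorem.

\begin{proof}[Proof of Lemma~\ref{lem:main}]
Fix $S$, with reference event $R$.
Go through the scores that $z'$ takes with positive probability on $R$, from
highest to lowest, and stop at the first score $\theta$ with
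$\Pr[z'\ge\theta\mid R]\ge h^z_S(f)$.  (The lowest score qualifies.)
Then $\Pr[z'>\theta\mid R]\le h^z_S(f)$, so thresholding at $\theta$ with a
suitable tie-breaking probability gives $f'_S$ with $h^{z'}_S(f')=h^z_S(f)$.

By (\ref{eq:line}), the difference of the two value lines has slope zero (if
$h=\beta$), vanishes at $0$ (if $h=\TPR$), or vanishes at $1$ (if $h=\FPR$).
In other words, for some constant $c$,
\begin{equation}
\label{eq:diff}
V^{z'}_S(f';\tau)-V^z_S(f;\tau)=c\cdot w(\tau).
\end{equation}
Since $w\ge0$ on $[0,1]$, it remains to show that $c\ge0$.
At $\tau=\theta$,
\begin{equation}
\label{eq:key}
V^z_S(f;\theta)
=\E_S\left[f_S(z)\,(z'-\theta)\right]
\le\E_S\left[\max\{z'-\theta,0\}\right]
=V^{z'}_S(f';\theta),
\end{equation}
where the three steps use, in order, that $\E_S[z'\mid z]=z$, that
$0\le f_S\le1$, and that $f'_S$ has threshold $\theta$.
Thus $c\cdot w(\theta)\ge0$.
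The score $\theta$ has positive probability on $R$, so $w(\theta)>0$ by
(\ref{eq:weight}) applied to $z'$.  Hence $c\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If no policy is feasible under $z$, there is nothing to prove.
Otherwise, take any feasible $f$ and let $f'$ be the threshold policy from
Lemma~\ref{lem:main}.
Then $D^{z'}(f')=D^z(f)$, and setting $\tau=\tau_u$ and $\tau=\tau_\ell$ gives
$U^{z'}(f')\ge U^z(f)$ and $\Imp^{z'}_B(f')\ge\Imp^z_B(f)$.
So in each program, $f'$ is feasible under $z'$ and its objective is at least
as good as that of $f$ under $z$.
\end{proof}

\section{Discussion}
\label{sec:discussion}

The proof is complete, and nothing in this section is needed for it.

\paragraph{Recovering the original lemmas.}
Every calibrated predictor refines itself.
Taking $z'=z$ in Lemma~\ref{lem:main} turns any optimal policy into an optimal
threshold policy, which is the threshold-optimality claim sketched in
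\cite{GKR}.
Taking $h=\beta$ and evaluating at $\tau=0$ and $\tau=1$ shows that, at any
fixed selection rate, thresholding the refined score weakly raises the true
positive rate and weakly lowers the false positive rate.
When the selection rate is positive, it also weakly raises the positive
predictive value $V^z_S(f;0)/\beta^z_S(f)$.
This is the fixed-rate lemma on which the original proof rests.

\paragraph{Measuring the gain.}
The slack in (\ref{eq:key}) is $\E_S[(f'_S(z')-f_S(z))(z'-\theta)]$, and the
product inside the expectation is never negative.
By (\ref{eq:diff}), the gain from refinement is therefore exactly
\begin{equation*}
V^{z'}_S(f';\tau)-V^z_S(f;\tau)
=\frac{w(\tau)}{w(\theta)}\cdot
\E_S\Big[\,\big|f'_S(z')-f_S(z)\big|\cdot|z'-\theta|\,\Big].
\end{equation*}
For $0<\tau<1$, the gain is positive if and only if, with positive probability,
the two policies differ on a member of $S$ whose refined score is not $\theta$.

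\paragraph{Other parity statistics.}
Lines that meet in the interior of $[0,1]$ can cross.
This matters for \emph{accuracy}, the probability that the decision equals $y$,
which on $S$ is $1-r_S+2V^z_S(f;1/2)$.
Indeed, the theorem fails for threshold policies under accuracy parity.

Let $A=\{a\}$ and $B=\{b_0,b_1\}$, where $a,b_0,b_1$ have probabilities
$1/2,1/4,1/4$.
Let $z'(x)=\Pr[y=1\mid x]$ take the values $1/2,0,1$ on these individuals, and
let $z\equiv1/2$.  Then $z'$ refines $z$ on both groups.
Consider Optimization 1 with accuracy in place of $h$ and with $\tau_u=3/4$,
$\tau_\ell=1/4$, $t_i=1/8$, and $\varepsilon=0$.

Under $z$, every policy has accuracy $1/2$ on both groups.
The threshold policy that rejects $A$ and accepts members of $B$ with
probability $1/2$ has impact $1/8$ and utility $-1/16$.
Under $z'$, the accuracy on $A$ is still $1/2$, while on $B$ it is
$(1+f_B(1)-f_B(0))/2$.
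Parity forces $f_B(0)=f_B(1)$, so a threshold policy must accept all of $B$ or
none of it.
The impact constraint rules out accepting none, so the utility is at most
$-1/8$.
The old decisions can still be simulated from $z'$ here, so simulation alone
cannot account for Theorem~\ref{thm:main}.

\paragraph{Conclusion.}
Selection rates, true positive rates, and false positive rates have one feature
in common: once two policies agree in any of them on a group, all lenders with
break-even scores in $(0,1)$ rank the two policies on that group in the same
way.
The theorem therefore reduces to the case of one unconstrained lender, who
cannot lose by using the refined score.

\begin{thebibliography}{DGJV24}

\bibitem[Bla53]{Bla}
David Blackwell.
\newblock Equivalent comparisons of experiments.
\newblock {\em The Annals of Mathematical Statistics}, 1953.

\bibitem[CPF$^+$17]{CPFGH}
Sam Corbett-Davies, Emma Pierson, Avi Feller, Sharad Goel, and Aziz Huq.
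\newblock Algorithmic decision making and the cost of fairness.
\newblock In {\em KDD}, 2017.

\bibitem[DF81]{DF}
Morris~H. DeGroot and Stephen~E. Fienberg.
\newblock Assessing probability assessors: Calibration and refinement.
\newblock Technical report, Carnegie Mellon University, 1981.

\bibitem[DGJV24]{DGJV}
Timo Dimitriadis, Tilmann Gneiting, Alexander~I. Jordan, and Peter Vogel.
\newblock Evaluating probabilistic classifiers: The triptych.
\newblock {\em International Journal of Forecasting}, 2024.
\newblock Numbering as in arXiv:2301.10803.

\bibitem[DH06]{DH}
Chris Drummond and Robert~C. Holte.
\newblock Cost curves: An improved method for visualizing classifier
performance.
\newblock {\em Machine Learning}, 2006.

\bibitem[EGJK16]{EGJK}
Werner Ehm, Tilmann Gneiting, Alexander Jordan, and Fabian Kr\"uger.
\newblock Of quantiles and expectiles: Consistent scoring functions, Choquet
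representations and forecast rankings.
\newblock {\em Journal of the Royal Statistical Society, Series B}, 2016.

\bibitem[GKR19]{GKR}
Sumegha Garg, Michael~P. Kim, and Omer Reingold.
\newblock Tracking and improving information in the service of fairness.
\newblock arXiv:1904.09942, 2019.

\bibitem[HLRY22]{HLRY}
Lunjia Hu, Inbal Livni-Navon, Omer Reingold, and Chutong Yang.
\newblock Omnipredictors for constrained optimization.
\newblock arXiv:2209.07463, 2022.

\bibitem[LDR$^+$18]{LDRSH}
Lydia~T. Liu, Sarah Dean, Esther Rolf, Max Simchowitz, and Moritz Hardt.
\newblock Delayed impact of fair machine learning.
\newblock In {\em ICML}, 2018.
\newblock Numbering as in arXiv:1803.04383.

\bibitem[NP33]{NP}
Jerzy Neyman and Egon~S. Pearson.
\newblock On the problem of the most efficient tests of statistical hypotheses.
\newblock {\em Philosophical Transactions of the Royal Society A}, 1933.

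\bibitem[Sch89]{Sch}
Mark~J. Schervish.
\newblock A general method for comparing probability assessors.
\newblock {\em The Annals of Statistics}, 1989.

\bibitem[vR26]{vR}
Brendan van Rooyen.
\newblock Beyond Blackwell: Constrained data processing inequalities.
\newblock arXiv:2611.00510, 2026.

\bibitem[ZJCD24]{ZJCD}
Xianli Zeng, Kevin Jiang, Guang Cheng, and Edgar Dobriban.
\newblock Bayes-optimal fair classification with linear disparity constraints
via pre-, in-, and post-processing.
\newblock arXiv:2402.02817, 2024.

\end{thebibliography}

\end{document}
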